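# A Short Proof of the Accuracy of Seeded Multiway Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seeded clustering extends the community labels of a small sub-tensor to all nodes of a large tensor. Hu (2025) proved that its misclassification error under the tensor block model decays exponentially. That proof expands the assignment rule around an oracle rule and imports several estimates from the analysis of the higher-order Lloyd algorithm. Here, we give a short, self-contained proof under the same signal and seed conditions. The averaging weights of every accurate seed are bounded linear combinations of one short, fixed list of test vectors. Hence a single union bound controls the noise for all seeds, and the triangle inequality finishes the argument. The proof has explicit constants and allows the seed labels to depend on the entire observation.

## 1. Introduction

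Multiway clustering seeks a partition of the nodes on every mode of a noisy tensor. In the *tensor block model* (TBM, [2]), the mean of an entry depends only on the communities of its indices. The algorithm of Han, Luo, Wang and Zhang [3] recovers these communities from the full tensor. For large data, Hu [1] proposed LS-TBM, which clusters a small sub-tensor and then assigns each remaining node to its nearest estimated centroid. The sub-tensor labels are the *seed*, and the second step is *seeded clustering*.

The main theorem of that paper [1, Theorem 3.1] gives an exponential error bound for seeded clustering from any sufficiently accurate seed. Its difficulty is dependence. The seed is computed from the data, and it decides which noise entries are averaged together.

In this work, we handle the dependence by a deterministic observation. Suppose that a seed on $m$ nodes has $O(\sqrt m)$ wrong labels. Each of its averaging vectors is then within $O(1/\sqrt m)$ of the true one in $\ell_1$ norm. It is therefore a combination, with bounded total weight, of the true averaging vector and the scaled coordinate vectors $\boldsymbol e_i/\sqrt m$. These vectors are nonrandom, they have length $O(1/\sqrt m)$, and there are only $O(m)$ of them. By multilinearity, it suffices to test the noise against their tensor products.

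**Our contributions.**

1. We prove [1, Theorem 3.1] using only the Chernoff bound, the union bound, Markov's inequality and elementary norm inequalities. Table 1 compares the two proofs.
2. The same argument removes the balance assumption outside the seed and one of the two terms in the failure probability.

| | Proof in [1] | Present proof |
|---|---|---|
| Assignment rule | Oracle term and three remainders | Triangle inequality |
| Dependence on the seed | Perturbation bounds for membership matrices | Fixed test vectors |
| Final step | Markov's inequality and a self-bounding inequality for the loss | Markov's inequality |
| Imported from [3] | Lemmas 5, 6, 9 and the proofs of (75)–(77) | Nothing |

Table 1: Ingredients of the two proofs of Theorem 3.1.

**Related work.** Three lines of work are relevant. The first is the analysis of Lloyd-type iterations through an oracle term and a contraction of the loss [4, 5], carried out for tensors in [3]. The proof in [1], which is the only earlier argument for the theorem that we know, belongs to this line.

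The second line extends labels from a subgraph to a whole network. The closest argument to ours is the cross clustering analysis of Lei and Zhu [6]. They show that block-averaged features lie in small, well-separated balls, a criterion they attribute to Vu [7]. Our geometric step uses the same idea. Their concentration step requires the initial labels to be independent of the entries being averaged, which we do not assume. Predictive assignment [8] is a related method for networks.

The third line concerns uniform bounds on noise. Bounding a linear form over a polytope by its values at the vertices is standard; see [9, Chapter 1]. Bounding the effect of mislabeled columns by an absolute sum appears, for example, in [10]. Our addition is the choice of test vectors, which makes these elementary devices work for every tensor order under exactly the conditions of [1].

**Notation.** We write $[n]=\{1,\dots,n\}$. For a sequence $m_1,\dots,m_K$, let $m_*=\prod_k m_k$, $m_{-k}=m_*/m_k$, $\bar m=\max_k m_k$ and $\underline m=\min_k m_k$. The Euclidean norm is $\|\cdot\|$, the $\ell_1$ norm is $\|\cdot\|_1$, and $\otimes$ is the tensor product. The mode-$k$ unfolding of a tensor is $\mathrm{Mat}_k(\cdot)$. For a nonempty finite set $G$, let $\boldsymbol u_G=\boldsymbol 1_G/|G|$ be the uniform probability vector on $G$.

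## 2. Large-Scale Tensor Block Model Framework

We observe $\mathcal Y\in\mathbb R^{n_1\times\cdots\times n_K}$ with entries

$$\mathcal Y(i_1,\dots,i_K)=\mathcal C\big(z_1(i_1),\dots,z_K(i_K)\big)+\mathcal E(i_1,\dots,i_K).\tag{1}$$

Here $z_k:[n_k]\to[r_k]$ are the true assignments and $\mathcal C\in\mathbb R^{r_1\times\cdots\times r_K}$ is the core tensor. As in [1], $K$ and the $r_k$ are constants. The noise entries are independent, centered and sub-Gaussian, with possibly different distributions:

$$\mathbb E\exp\big(\lambda\,\mathcal E(i_1,\dots,i_K)\big)\le \exp(\lambda^2\sigma^2/2)\quad\text{for all }\lambda\in\mathbb R.\tag{2}$$

### 2.1. Seeded clustering

A seed consists of labelings $\tilde z_k:S_k\to[r_k]$ of subsets $S_k\subset[n_k]$ with $|S_k|=m_k$. Put $S_k^c=[n_k]\setminus S_k$. The estimated communities and their averaging vectors are

$$\tilde G_{k,a}=\{i\in S_k:\tilde z_k(i)=a\},\qquad \tilde{\boldsymbol w}_{k,a}=\boldsymbol u_{\tilde G_{k,a}}\in\mathbb R^{S_k}.$$

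We describe the procedure on mode 1. The other modes are symmetric.

**Algorithm 1** (Seeded clustering [1]).

1. For $j\in[n_1]$, define the feature $\boldsymbol A_j\in\mathbb R^{r_{-1}}$, indexed by $b=(b_2,\dots,b_K)$, by
$$\boldsymbol A_j(b)=\big\langle \mathcal Y(j,S_2,\dots,S_K),\ \tilde{\boldsymbol w}_{2,b_2}\otimes\cdots\otimes\tilde{\boldsymbol w}_{K,b_K}\big\rangle .$$
2. For $a\in[r_1]$, let the centroid $\tilde{\boldsymbol\theta}_a$ be the average of $\boldsymbol A_i$ over $i\in\tilde G_{1,a}$.
3. For $j\in S_1^c$, choose $\hat z_1(j)\in\arg\min_a\|\boldsymbol A_j-\tilde{\boldsymbol\theta}_a\|$. On $S_1$, keep $\hat z_1=\tilde z_1$.

This is Sub-algorithm 2 of [1]. The $\tilde{\boldsymbol w}_{k,a}$ are the columns of the matrix $\tilde{\boldsymbol W}_k$ there, so the centroids are the rows of the unfolded core estimate.

### 2.2. Seed generation

LS-TBM samples the $S_k$ uniformly and labels them by running the algorithm of [3] on $\mathcal Y(S_1,\dots,S_K)$. Theorem 3.1 treats the subsets as fixed. By conditioning, this covers any sampling that is independent of the noise. The labels may be produced by any method.

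## 3. Theoretical Guarantees

Let $\boldsymbol\theta_{k,a}$ be row $a$ of $\mathrm{Mat}_k(\mathcal C)$. The separation and the signal-to-noise ratio are

$$\Delta=\min_{k}\min_{a\ne a'}\|\boldsymbol\theta_{k,a}-\boldsymbol\theta_{k,a'}\|,\qquad \mathrm{SNR}=\Delta^2/\sigma^2 .$$

For a labeling $y$ of a set $U$ of mode-$k$ nodes, the *misclassification error* and *misclassification loss* are

$$\ell(y)=\min_\pi\frac1{|U|}\sum_{i\in U}\mathbb 1\{\pi(y(i))\ne z_k(i)\},\qquad L(y)=\min_\pi\frac1{|U|}\sum_{i\in U}\|\boldsymbol\theta_{k,\pi(y(i))}-\boldsymbol\theta_{k,z_k(i)}\|^2,$$

where $\pi$ ranges over permutations of $[r_k]$. We write $\hat z_k^c$ for the restriction of $\hat z_k$ to $S_k^c$.

**Remark 1** (Conventions). We make explicit two conventions used by the proof in [1]. First, the model there mentions only a variance bound, while the proof uses sub-Gaussian noise. Second, the proof there takes the optimal permutation to be the identity, so labels are aligned with the truth before core rows are compared. Our definition of $L$ builds in this alignment. Appendix B shows that the theorem is false without either convention.

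**Assumption 1** (Balanced communities). *For some constants $\alpha_1,\alpha_2>0$, each true community on mode $k$ has between $\alpha_1n_k/r_k$ and $\alpha_2n_k/r_k$ nodes.*

### 3.1. Accuracy of seeded clustering

**Assumption 2** (Balanced seed subsets). *For some constants $\alpha_3,\alpha_4>0$, each true community on mode $k$ has between $\alpha_3m_k/r_k$ and $\alpha_4m_k/r_k$ nodes in $S_k$.*

We use the following constants, which we have not optimized:

$$\beta=\frac{\alpha_3}{\bar r},\qquad c=\frac{\beta}{48Kr_*},\qquad \gamma=\frac{\beta^{K-1}}{2^{2K+9}\,r_*},\qquad C=\frac{2K+1}{\gamma}.$$

**Theorem 3.1** (Accuracy of seeded clustering). *Let $\mathcal Y$ follow (1)–(2), let the subsets $S_k$ satisfy Assumption 2, and suppose that*

$$\mathrm{SNR}\ge C\,\frac{\bar m}{m_*}\log\bar m.\tag{3}$$

*For each $k\in[K]$, the following holds with probability at least $1-\exp(-\gamma m_{-k}\mathrm{SNR})$. Every seed satisfying*

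$$L(\tilde z_l)\le c\,\frac{\Delta^2}{\sqrt{\bar m}}\quad\text{for all } l\in[K]\tag{4}$$

*leads to an output with*

$$\ell(\hat z_k^c)\le \exp(-2\gamma m_{-k}\mathrm{SNR})\le\gamma^{-1}\,\mathrm{SNR}^{-1}\exp(-\gamma m_{-k}\mathrm{SNR}).\tag{5}$$

*The bound holds under the same permutation that attains $L(\tilde z_k)$.*

Conditions (3) and (4) are those of [1, Theorem 3.1], and (5) is its conclusion with $C'=1/\gamma$ and $c'=c'''=\gamma$. That statement also imposes Assumption 1 and has an extra failure probability $\exp(-c''\underline m)$. Neither is needed here.

One event serves all seeds, so the labels may be any function of $\mathcal Y$. There is no upper bound on the dimensions $n_k$ or on the entries of $\mathcal C$. A union bound gives (5) on all modes simultaneously.

### 3.2. Quality of seed generation

For completeness, we also give the sampling guarantee [1, Theorem 3.2].

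**Theorem 3.2** (Balance under uniform sampling). *Under Assumption 1, uniformly sampled subsets of sizes $m_k$ satisfy Assumption 2 with $\alpha_3=\alpha_1/2$ and $\alpha_4=\alpha_2+\alpha_1/2$, except with probability at most*

$$\rho_0=\sum_{k}2r_k\exp\big(-\alpha_1^2m_k/(2r_k^2)\big).$$

### 3.3. Overall accuracy

The two theorems turn a guarantee for the seed into a guarantee for all nodes.

**Corollary 1** (Overall accuracy). *Suppose that Assumption 1 and (3) hold, with $\alpha_3,\alpha_4$ as in Theorem 3.2. Sample the subsets uniformly and independently of the noise. Let $\eta\le c/\sqrt{\bar m}$. Suppose that, given any subsets satisfying Assumption 2, the seed obeys $\max_k L(\tilde z_k)\le\eta\Delta^2$ with probability at least $1-\rho$. Then*

$$\ell(\hat z_k)\le\frac{m_k}{n_k}\,\eta+\exp(-2\gamma m_{-k}\mathrm{SNR})\quad\text{for all }k\in[K],$$

*with probability at least $1-\rho_0-\rho-\sum_k\exp(-\gamma m_{-k}\mathrm{SNR})$.*

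**Remark 2** (Application to LS-TBM). The seed guarantee of [3], as quoted in [1, Corollary 1], has

$$\eta=C''\,\mathrm{SNR}^{-1}\exp(-c_1m_*\mathrm{SNR}/\bar m)+c_22^{-T}$$

after $T$ iterations. This is at most $c/\sqrt{\bar m}$ once $m_*\mathrm{SNR}/\bar m$ and $T$ exceed large multiples of $\log\bar m$. Substituting it in Corollary 1 gives the bound of [1, Corollary 2]. Like [1], we do not reprove this external guarantee, and we use it only in this remark.

## 4. Conclusion

The accuracy of seeded clustering follows from testing the noise against a fixed family of rank-one tensors. The proof also explains both hypotheses. The factor $1/\sqrt{\bar m}$ in (4) lets the test vectors represent every admissible seed with bounded weight. The factor $\log\bar m$ in (3) pays for the union bound over the test tensors and the seed nodes.

## References

[1] J. Hu. Large-scale multiway clustering with seeded clustering. *Conference on Parsimony and Learning*, PMLR 280:65–88, 2025.

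[2] M. Wang and Y. Zeng. Multiway clustering via tensor block models. *Advances in Neural Information Processing Systems* 32, 2019.

[3] R. Han, Y. Luo, M. Wang and A. R. Zhang. Exact clustering in tensor block model: Statistical optimality and computational limit. *Journal of the Royal Statistical Society, Series B*, 84:1666–1698, 2022.

[4] Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

[5] C. Gao and A. Y. Zhang. Iterative algorithm for discrete structure recovery. *Annals of Statistics*, 50:1066–1094, 2022.

[6] J. Lei and L. Zhu. A generic sample splitting approach for refined community recovery in stochastic block models. arXiv:1411.1469, 2014.

[7] V. Vu. A simple SVD algorithm for finding hidden partitions. *Combinatorics, Probability and Computing*, 27:124–140, 2018.

[8] S. Bhadra, M. Pensky and S. Sengupta. Scalable community detection in massive networks via predictive assignment. arXiv:2503.16730, 2025.

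[9] P. Rigollet and J.-C. Hütter. *High-Dimensional Statistics*. MIT lecture notes.

[10] J. Xu, R. Wu, K. Zhu, B. Hajek, R. Srikant and L. Ying. Jointly clustering rows and columns of binary matrices: Algorithms and trade-offs. arXiv:1310.0512, 2013.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

# Appendix

## A. Proofs

### A.1. Proof of Theorem 3.1

By symmetry, take $k=1$ and write $\boldsymbol\theta_a=\boldsymbol\theta_{1,a}$. There is nothing to prove if $r_1=1$ or $S_1^c$ is empty, so we exclude these cases. In particular, $\bar m\ge2$. Put

$$G_{l,a}=\{i\in S_l:z_l(i)=a\},\qquad \boldsymbol w_{l,a}=\boldsymbol u_{G_{l,a}},\qquad \mathcal E_j=\mathcal E(j,S_2,\dots,S_K),\qquad q=e^{-\gamma m_{-1}\mathrm{SNR}}.$$

Assumption 2 gives $|G_{l,a}|\ge\beta m_l$, and hence $\beta\le1$ and $r_l\le m_l$. Condition (3) gives

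$$q\le\bar m^{-(2K+1)}\le \frac1{2^{K+1}m_*}.\tag{6}$$

We define good nodes without reference to the seed, and then show that every admissible seed classifies them correctly.

**Step 1: Almost all nodes are good.** On mode $l$, take the nonrandom test vectors

$$D_l=\{\boldsymbol w_{l,a}:a\in[r_l]\}\ \cup\ \{\boldsymbol e_i/\sqrt{m_l}:i\in S_l\}.$$

There are at most $2m_l$ of them, and each has squared length at most $1/(\beta m_l)$. Call a node $j\in[n_1]$ *good* if

$$|\langle\mathcal E_j,\ \boldsymbol d_2\otimes\cdots\otimes \boldsymbol d_K\rangle|\le t:=\frac{\Delta}{2^{K+3}\sqrt{r_*}}\quad\text{for all }\boldsymbol d_2\in D_2,\dots,\boldsymbol d_K\in D_K,$$

and *bad* otherwise. The Chernoff bound (Lemma 1), a union bound and (6) give

$$\mathbb P(j\text{ is bad})\le 2^Km_{-1}\exp\Big(-\frac{\beta^{K-1}m_{-1}t^2}{2\sigma^2}\Big)=2^Km_{-1}\,q^4\le\frac{q^3}{2m_1}.$$

Thus $S_1$ contains a bad node with probability at most $q^3/2$. By Markov's inequality, the fraction of bad nodes in $S_1^c$ exceeds $q^2$ with probability at most $q/2$. So, with probability at least $1-q$,

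$$\text{all nodes of }S_1\text{ are good, and at most a fraction }q^2\text{ of }S_1^c\text{ is bad.}\tag{7}$$

The rest of the proof is deterministic. Assume (7) and take any seed satisfying (4). Renaming the seed labels only permutes the feature coordinates and the centroids. We may therefore assume that the identity permutation attains each $L(\tilde z_l)$.

**Step 2: Good nodes have small noise.** Each wrong label contributes at least $\Delta^2/m_l$ to $L(\tilde z_l)$. By (4), $S_l$ has at most $c\sqrt{m_l}$ wrong labels, so $|\tilde G_{l,a}\,\triangle\, G_{l,a}|\le c\sqrt{m_l}$. Together with Lemma 2, this yields

$$|\tilde G_{l,a}|\ge\frac{\beta m_l}2,\qquad \|\tilde{\boldsymbol w}_{l,a}-\boldsymbol w_{l,a}\|_1\le\frac{\delta}{\sqrt{m_l}},\qquad\text{where }\delta=\frac{2c}{\beta}=\frac1{24Kr_*}.\tag{8}$$

Consequently, the identity

$$\tilde{\boldsymbol w}_{l,a}=\boldsymbol w_{l,a}+\sum_{i\in S_l}\sqrt{m_l}\,\big(\tilde{\boldsymbol w}_{l,a}(i)-\boldsymbol w_{l,a}(i)\big)\,\frac{\boldsymbol e_i}{\sqrt{m_l}}$$

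writes $\tilde{\boldsymbol w}_{l,a}$ as a combination of vectors in $D_l$ whose coefficients have absolute sum at most $1+\delta\le2$. Expanding on each of the modes $2,\dots,K$, we obtain

$$|\langle\mathcal E_j,\ \tilde{\boldsymbol w}_{2,b_2}\otimes\cdots\otimes\tilde{\boldsymbol w}_{K,b_K}\rangle|\le2^{K-1}t=\frac{\Delta}{16\sqrt{r_*}}\quad\text{for every good }j\text{ and every }b.\tag{9}$$

**Step 3: The signals stay separated.** By (1), the signal part of $\boldsymbol A_j$ is $\boldsymbol\mu_{z_1(j)}$, where

$$\boldsymbol\mu_a=\boldsymbol P\boldsymbol\theta_a,\qquad \boldsymbol P(b,b')=\prod_{l=2}^K\frac{|\tilde G_{l,b_l}\cap G_{l,b'_l}|}{|\tilde G_{l,b_l}|}.$$

A feature has at most $r_*$ coordinates, so (9) gives

$$\|\boldsymbol A_j-\boldsymbol\mu_{z_1(j)}\|\le\Delta/16\quad\text{for every good }j.\tag{10}$$

Each row of $\boldsymbol P$ is a probability vector, and (8) gives $\boldsymbol P(b,b)\ge(1-\delta)^{K-1}\ge1-K\delta$. Each row of $\boldsymbol P-\boldsymbol I$ thus has $\ell_1$ norm at most $2K\delta$. The Frobenius norm of $\boldsymbol P-\boldsymbol I$, and hence its operator norm, is at most $2K\delta\sqrt{r_*}\le1/2$. Therefore

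$$\tfrac12\|\boldsymbol\theta_a-\boldsymbol\theta_{a'}\|\le\|\boldsymbol\mu_a-\boldsymbol\mu_{a'}\|\le\tfrac32\|\boldsymbol\theta_a-\boldsymbol\theta_{a'}\|\quad\text{for all }a,a'.\tag{11}$$

**Step 4: Good nodes are classified correctly.** The centroid $\tilde{\boldsymbol\theta}_a$ averages features of seed nodes, which are all good by (7). Hence (10), (11) and the size bound in (8) give

$$\|\tilde{\boldsymbol\theta}_a-\boldsymbol\mu_a\|\le\frac\Delta{16}+\frac{3}{\beta m_1}\sum_{i\in\tilde G_{1,a}}\|\boldsymbol\theta_{z_1(i)}-\boldsymbol\theta_a\|\le\frac\Delta{16}+\frac{3L(\tilde z_1)}{\beta\Delta}\le\frac\Delta8 .$$

For the second inequality, each distance in the sum is either zero or at least $\Delta$, so it is at most its square divided by $\Delta$. The third uses (4) and $c\le\beta/48$.

Now let $j\in S_1^c$ be good, let $a=z_1(j)$, and let $a'\ne a$. By (10), (11) and the triangle inequality,

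$$\|\boldsymbol A_j-\tilde{\boldsymbol\theta}_a\|\le\frac\Delta{16}+\frac\Delta8=\frac{3\Delta}{16},\qquad \|\boldsymbol A_j-\tilde{\boldsymbol\theta}_{a'}\|\ge\frac\Delta2-\frac\Delta{16}-\frac\Delta8=\frac{5\Delta}{16}.$$

So $\hat z_1(j)=z_1(j)$, and (7) gives $\ell(\hat z_1^c)\le q^2$. This is the first inequality in (5). The second follows from $q\le(\gamma m_{-1}\mathrm{SNR})^{-1}\le(\gamma\,\mathrm{SNR})^{-1}$. ∎

### A.2. Lemmas for the proof of Theorem 3.1

**Lemma 1** (Chernoff bound). *Let $\boldsymbol\xi$ have independent coordinates satisfying (2). For every fixed $\boldsymbol v\ne0$ and $t>0$,*

$$\mathbb P(|\langle\boldsymbol\xi,\boldsymbol v\rangle|>t)\le2\exp\big(-t^2/(2\sigma^2\|\boldsymbol v\|^2)\big).$$

*Proof.* By independence and Markov's inequality, each tail has probability at most $\exp(-\lambda t+\lambda^2\sigma^2\|\boldsymbol v\|^2/2)$ for every $\lambda>0$. Take $\lambda=t/(\sigma^2\|\boldsymbol v\|^2)$. ∎

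**Lemma 2** (Uniform vectors on nearby sets). *For nonempty finite sets $G$ and $H$, we have $\|\boldsymbol u_H-\boldsymbol u_G\|_1\le2|G\triangle H|/|G|$.*

*Proof.* Write $|G|(\boldsymbol u_H-\boldsymbol u_G)=(|G|-|H|)\boldsymbol u_H+(\boldsymbol 1_H-\boldsymbol 1_G)$. Each term on the right has $\ell_1$ norm at most $|G\triangle H|$. ∎

### A.3. Proofs of Theorem 3.2 and Corollary 1

*Proof of Theorem 3.2.* This is the standard argument, also used in [6]. Hoeffding's inequality for sampling without replacement [11, Theorem 1 and Section 6] states the following. If a class has proportion $p$ in a finite population and proportion $\hat p$ in a uniform sample of size $m$, then $\mathbb P(|\hat p-p|\ge s)\le2e^{-2ms^2}$. Apply this with $s=\alpha_1/(2r_k)$ to each community on each mode, and add the failure probabilities. ∎

*Proof of Corollary 1.* By Theorem 3.2, Assumption 2 fails with probability at most $\rho_0$. Condition on subsets for which it holds, and intersect the event of the seed guarantee with the $K$ events of Theorem 3.1. Under the permutation attaining $L(\tilde z_k)$, there are at most $\eta m_k$ errors in $S_k$. Under the same permutation, there are at most $(n_k-m_k)\exp(-2\gamma m_{-k}\mathrm{SNR})$ errors in $S_k^c$. Divide the total by $n_k$. ∎

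## B. Examples for Remark 1

These examples play no part in the proofs. In both, $K=2$, $\sigma=1$, and $m_1=m_2=m$ is a large multiple of 6. On each mode, the communities have equal sizes inside the seed subset and equal sizes outside it.

**A variance bound is not enough.** Take $\mathcal C=\boldsymbol I_2$ and a perfect seed, so that $\mathrm{SNR}=2$. Fix $i_0\in S_2$ in community 1. For $j\in S_1^c$, let $\mathcal E(j,i_0)$ take each of the values $\pm m$ with probability $1/(2m^2)$ and be zero otherwise. Set all other noise entries to zero. All variances are at most 1, and the centroids are exactly $(1,0)$ and $(0,1)$.

A nonzero noise entry shifts $\boldsymbol A_j$ by $(\pm2,0)$, and one of the two signs causes an error. Hence $\ell(\hat z_1^c)\to1/(2m^2)$ in probability as $n_1\to\infty$. This rules out a bound that is exponentially small in $m$.

**Labels must be aligned first.** Read literally, the formula for the loss in [1] compares $\boldsymbol\theta_{k,\pi(z_k(i))}$ with $\boldsymbol\theta_{k,\tilde z_k(i)}$. Take zero noise, core rows $(0,0)$, $(1,0)$, $(m,0)$, and a perfect seed on mode 2, so that $\Delta=1$. On mode 1, let the seed exchange the names of communities 2 and 3, except that one node of community 3 receives label 1.

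The literal loss is at most $1/m$, which meets the seed condition for large $m$. However, the centroid with label 1 is $(3m/(m+3),0)$. It is farther from the origin than the centroid $(1,0)$. Communities 1 and 2 are therefore merged outside the seed, and the error is $1/3$.
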